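# A Short Proof of the Faster Rate for Stationary Points in Differentially Private Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the task of finding an approximate stationary point of a Lipschitz, smooth, nonconvex empirical risk under $(\varepsilon,\delta)$-differential privacy (DP). Arora, Bassily, González, Guzmán, Menart and Ullah proved that an efficient algorithm reaches gradient norm $O\big([\sqrt{d\log(1/\delta)}/(n\varepsilon)]^{2/3}\big)$ from $n$ samples in dimension $d$. We give a self-contained proof of about one page. It uses no privacy amplification by subsampling and no martingale error bound. Privacy follows from Gaussian composition with the minibatches made public, and accuracy follows from the triangle inequality. The rate has the original dependence on every parameter and holds for all $n$. The oracle complexity is within the original bound, and polynomially smaller in low dimension.

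## 1 Introduction

Models trained on sensitive records are often required to be differentially private, and their training losses are often nonconvex. Global minimization is then out of reach, and the usual goal is a point with small gradient. Noisy gradient descent achieves the rate $\tilde O([\sqrt d/(n\varepsilon)]^{1/2})$ [WYX17]. The main theorem of Arora et al. [ABG+23, Theorem 1] raises the exponent to $2/3$ while computing full gradients only occasionally.

Their proof analyzes a noisy form of SpiderBoost [WJZ+19] and has three parts. A martingale lemma from [FLLZ18] bounds the estimation error in terms of the random step lengths. A descent argument bounds the step lengths in terms of that error. The moments accountant for the subsampled Gaussian mechanism [ACG+16] supplies privacy, and adds constraints on the batch sizes. We show that a different choice of gradient differences makes all three unnecessary.

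### 1.1 Contributions

Theorem 1 below gives the privacy, accuracy and oracle guarantees of [ABG+23, Theorem 1]. It has no extra logarithm in the rate, and the rate needs no lower bound on $n$. For constant $d$ and $\varepsilon$, the oracle complexity falls from $\tilde O(n^2)$ to $\tilde O(n^{11/6})$. Table 1 compares the proof with the others we know.

The original statement names a particular algorithm, Private SpiderBoost, while Theorem 1 uses a different one. For completeness, Theorem 2 proves the statement for Private SpiderBoost too, including the amplification bound that it requires. Theorem 1 does not depend on it. We do not treat the population, convex or generalized linear results of [ABG+23].

| Proof of the $2/3$ rate | Oracle complexity | Main ingredients besides Gaussian composition |
|---|---|---|
| [ABG+23] | $nr+r^3$ | martingale bound, coupled descent, amplification |
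| [WJEG23] | $r^3$, under side conditions | momentum error recursion, amplification |
| [TC22], with a weaker error bound | $nr^2$ | tree-aggregated momentum, analysis of reshuffling |
| [MS23], full batch | $nr^2$ | bias and variance analysis of a restarted recursion |
| [MS23], minibatch | $nr+\sqrt n\,r^2+n^{19/12}\varepsilon^{5/6}d^{-1/6}$ | the same, plus a variance-reduced inner loop |
| **Theorem 1** | $nr+\sqrt n\,r^2$ | triangle inequality, geometric series |

*Table 1: Here $r=(n\varepsilon/\sqrt d)^{2/3}\ge1$. Logarithms and function-class parameters are suppressed.*

### 1.2 Our Techniques

We take steps of a fixed length, so every gradient difference has a deterministic norm bound. Within a phase, we write the current gradient as the initial gradient plus at most one difference from each dyadic scale. The estimation error is then a sum with one term per scale, and we need no cancellation between the terms.

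A difference at scale $j$ has norm at most $2^{-j}L_0$, where $L_0$ is the Lipschitz constant. It is needed at most $2^j$ times per phase. Suppose we estimate it from a fraction $m_j2^{-j}$ of the data. A record is then used about $m_j$ times, each time with influence about $L_0/(nm_j)$. Its total squared influence is $1/m_j$ times its squared influence on one full gradient, even if the batches are revealed.

We give scale $j$ noise proportional to $m_j^{-1/3}$. Its privacy cost is then proportional to $m_j^{-1}m_j^{2/3}=m_j^{-1/3}$ as well. Thus the single sum $\sum_j m_j^{-1/3}$ controls both privacy and accuracy. For $m_j=\min\{2^j,M\}$, a polylogarithmic $M$ already makes this sum at most $6$. A whole phase therefore costs only a constant factor more, in privacy and in noise, than one private gradient.

### 1.3 Related Work

The components of our algorithm are known. Nested reference points appear in [ZXG18], and binary-tree gradient estimators appear in private convex optimization in [AFKT21, BGN21]. The closest method is Algorithm 2 of [ABG+23], which combines such a tree with normalized steps in a single pass, and obtains the population rate $\tilde O(n^{-1/3}+[\sqrt d/(n\varepsilon)]^{1/2})$. Our observation is that this estimator, with resampled batches and the schedule above, proves their empirical theorem directly.

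The use of trees in place of amplification goes back at least to [KMS+21], and geometric privacy budgets across tree levels to [CPS+12]. The inequality for normalized steps is essentially that of [CM20].

Tran and Cutkosky [TC22] already reach the exponent $2/3$ without amplification. They incur extra logarithms, an additive $n^{-1/2}$ term and a larger oracle complexity. The full-batch method of Murata and Suzuki [MS23] also needs no amplification, but misses the oracle bound of [ABG+23]. The term $\sqrt n\,r^2$ already occurs in their minibatch bound. The bound of [WJEG23] is smaller than ours when $n\gg r^2$, but is subject to the validity conditions of a subsampling lemma. Second-order stationarity is studied in [GLOT23, LT25]. A better rate in low dimension, using the exponential mechanism, is given in [LUW24].

## 2 Preliminaries

For each record $x$, the loss $f(\cdot\,;x):\mathbb R^d\to\mathbb R$ is $L_0$-Lipschitz and has an $L_1$-Lipschitz gradient. For $S=(x_1,\dots,x_n)$, write $F(w)=\frac1n\sum_i f(w;x_i)$. As in [ABG+23], the parameters are tuned using a given number $F_0\ge F(0)-\inf F$. Privacy does not depend on this bound being correct. Oracle complexity counts evaluations of $\nabla f$.

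We take $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Larger $\delta$ is treated at the end of Appendix A. Put

$$
\ell=\log\frac1\delta,\qquad a=\frac{\sqrt{d\ell}}{n\varepsilon},\qquad \alpha=(F_0L_1L_0a^2)^{1/3}+L_0a,\qquad K=1+\Big\lfloor\frac{F_0L_1}{L_0\alpha}\Big\rfloor .
$$

Here $\alpha$ is the target rate and $K$ will be the number of phases. Since $\alpha\ge(F_0L_1L_0a^2)^{1/3}$,

$$
\frac{F_0L_1}{L_0K}\le\alpha,\qquad L_0a\sqrt K\le L_0a+\sqrt{F_0L_1L_0a^2/\alpha}\le\alpha. \tag{1}
$$

**Batches.** A batch of size $b$ is a fresh, uniformly random $b$-subset of $[n]$. For $n$ vectors of norm at most $\lambda$, the batch mean is an unbiased estimate of the full mean. Its mean squared error is at most $\lambda^2/b$, and is zero if $b=n$.

**Differential privacy.** Two datasets are neighbors if they differ in one record. An algorithm is $(\varepsilon,\delta)$-DP if its output laws $P,Q$ on any two neighbors satisfy $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$.

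We use the standard moment form of composition [ACG+16, Mir17]. Fix $k=2\ell/\varepsilon\ge1$. A release has *cost* at most $\psi$ if, for any two neighbors and any fixed values of the earlier releases, its conditional laws $P,Q$ satisfy

$$
\log\mathbb E_{z\sim P}\big[(P(z)/Q(z))^k\big]\le\psi .
$$

For two Gaussians with covariance $\sigma^2\mathbb I_d$ and means at distance $\mu\sigma$, the log-likelihood ratio has law $\mathcal N(\mu^2/2,\mu^2)$. The left side is then

$$
k(k+1)\mu^2/2\le k^2\mu^2. \tag{2}
$$

**Fact 1.** *A sequence of releases with costs at most $\psi_0,\psi_1,\dots$, where $\sum_t\psi_t\le\ell$, is $(\varepsilon,\delta)$-DP.*

*Proof.* Let $R$ be the likelihood ratio of the whole sequence. Integrating out the releases from last to first gives $\mathbb E_PR^k\le e^\ell$. By Markov's inequality, $P(R>e^\varepsilon)\le e^{\ell-k\varepsilon}=\delta$. Hence $P(E)\le e^\varepsilon Q(E)+\delta$. ∎

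## 3 Stationary Points of Empirical Risk

### 3.1 Efficient Algorithm without Amplification

The algorithm runs $K$ phases of $q=2^D$ steps. Each step $t$ has a *level* $j\in\{0,\dots,D\}$, and the steps of level $0$ open the phases. Every other step updates the estimate of a *parent* step $t'$, obtained by clearing the lowest nonzero binary digit of $t$.

> **Algorithm 1: Private Dyadic Descent**
>
> **Input:** dataset $S$, number of phases $K$, depth $D$, cap $M\ge\max\{1,D^3,\ell\}$.
>
> Set $q=2^D$, $\ \eta=\dfrac{L_0}{L_1q}$, $\ \sigma=\dfrac{14L_0\sqrt{K\ell}}{n\varepsilon}$ and $w_0=0$.
>
> For $0\le j\le D$, set $m_j=\min\{2^j,M\}$, $\ b_j=\lceil nm_j/2^j\rceil$ and $\sigma_j=\sigma m_j^{-1/3}$.
>
> **For** $t=0,\dots,Kq-1$:
>
> 1. Define the level $j$ by $\gcd(t,q)=q/2^j$. If $j\ge1$, let $t'=t-q/2^j$.
> 2. Let $h_t(x)=\nabla f(w_t;x)$ if $j=0$, and $h_t(x)=\nabla f(w_t;x)-\nabla f(w_{t'};x)$ otherwise.
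> 3. Draw a batch $B_t$ of size $b_j$ and $g_t\sim\mathcal N(0,\sigma_j^2\mathbb I_d)$. Set $\Delta_t=\frac1{b_j}\sum_{i\in B_t}h_t(x_i)+g_t$.
> 4. Set $\nabla_t=\Delta_t$ if $j=0$, and $\nabla_t=\nabla_{t'}+\Delta_t$ otherwise.
> 5. Set $w_{t+1}=w_t-\eta\nabla_t/\|\nabla_t\|$, with $0/0=0$.
>
> **Return** $\bar w$, drawn uniformly from $w_0,\dots,w_{Kq-1}$.

There are $K$ steps of level $0$ and $K2^{j-1}$ steps of level $j\ge1$. A parent has a strictly smaller level than its child. The analysis rests on two bounds:

$$
\|h_t(x)\|\le 2^{-j}L_0\ \text{ at level } j,\qquad\quad \sum_{j=0}^Dm_j^{-1/3}\le\sum_{j\ge0}2^{-j/3}+DM^{-1/3}\le6. \tag{3}
$$

For $j=0$, the first bound is the Lipschitz condition. For $j\ge1$, it follows from smoothness and $\|w_t-w_{t'}\|\le\eta q/2^j$. It holds for every record and every history.

**Lemma 1 (Privacy).** *Algorithm 1 is $(\varepsilon,\delta)$-DP, even if all pairs $(B_t,\Delta_t)$ are released.*

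**Lemma 2 (Gradient estimation error).** *For every $t$,*

$$
\mathbb E\|\nabla_t-\nabla F(w_t)\|\le 84L_0a\sqrt K+\frac{4L_0}{M\sqrt n}.
$$

**Theorem 1.** *Let $n,d\ge1$ be arbitrary. Let $D\ge0$ be the least integer with $2^D\ge L_0/\alpha$, and let $M=\max\{1,D^3,\ell,L_0/(\alpha\sqrt n)\}$. Then Algorithm 1 is $(\varepsilon,\delta)$-DP and*

$$
\mathbb E\|\nabla F(\bar w)\|\le178\,\alpha=O\Bigg(\bigg(\frac{\sqrt{F_0L_1L_0}\sqrt{d\log(1/\delta)}}{n\varepsilon}\bigg)^{2/3}+\frac{L_0\sqrt{d\log(1/\delta)}}{n\varepsilon}\Bigg).
$$

*Its oracle complexity is $\tilde O(nK+\sqrt{nK}/a)$. If $n\ge\sqrt d/\varepsilon$ and the dependence on $F_0,L_0,L_1$ is suppressed, both as in [ABG+23], this is*

$$
\tilde O\bigg(\frac{n^{5/3}\varepsilon^{2/3}}{d^{1/3}}+\frac{n^{11/6}\varepsilon^{4/3}}{d^{2/3}}\bigg)\le\tilde O\bigg(\max\bigg\{\frac{n^{5/3}\varepsilon^{2/3}}{d^{1/3}},\Big(\frac{n\varepsilon}{\sqrt d}\Big)^2\bigg\}\bigg). \tag{4}
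$$

The complete proofs are in Appendix A.

### 3.2 Private SpiderBoost

We now recall the algorithm of [ABG+23]. In this subsection and Appendix B, the symbols $T,q,\eta,b_1,b_2$ denote its parameters, and $c$ is a universal constant. Starting from $w_0=0$, it sets $w_{t+1}=w_t-\eta\nabla_t$ for $t=0,\dots,T$, where:

- If $q\mid t$, then $\nabla_t$ is the mean of $\nabla f(w_t;\cdot)$ over a batch of size $b_1$. Gaussian noise of standard deviation $\frac{cL_0\sqrt\ell}{\varepsilon}\max\{\frac1{b_1},\frac{\sqrt{T/q}}n\}$ is added to each coordinate.
- Otherwise, $\nabla_t-\nabla_{t-1}$ is the mean of $\nabla f(w_t;\cdot)-\nabla f(w_{t-1};\cdot)$ over a batch of size $b_2$. The added noise has standard deviation $\frac{c\lambda_t\sqrt\ell}{\varepsilon}\max\{\frac1{b_2},\frac{\sqrt T}n\}$, where $\lambda_t=\min\{L_1\|w_t-w_{t-1}\|,2L_0\}$.

The output $\bar w$ is uniform on $w_1,\dots,w_T$.

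**Theorem 2.** *With $c=51$, Private SpiderBoost is $(\varepsilon,\delta)$-DP for all parameter settings. Some setting gives $\mathbb E\|\nabla F(\bar w)\|^2=O(\alpha^2)$, and hence $\mathbb E\|\nabla F(\bar w)\|=O(\alpha)$. Under the conventions of (4), the oracle complexity of this setting is bounded by the right side of (4).*

This algorithm accumulates up to $q$ noise vectors in each estimate, and its noise calibration relies on secret batches. The proof, in Appendix B, therefore includes an amplification lemma.

## References

[ABG+23] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML 2023. Numbering follows arXiv:2206.00846.

[ACG+16] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS 2016.

[AFKT21] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML 2021.

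[BDRS18] M. Bun, C. Dwork, G. Rothblum, T. Steinke. Composable and versatile privacy via truncated CDP. STOC 2018.

[BGN21] R. Bassily, C. Guzmán, A. Nandi. Non-Euclidean differentially private stochastic convex optimization. COLT 2021.

[CM20] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML 2020.

[CPS+12] G. Cormode, C. Procopiuc, D. Srivastava, E. Shen, T. Yu. Differentially private spatial decompositions. ICDE 2012.

[FLLZ18] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS 2018.

[GLOT23] A. Ganesh, D. Liu, S. Oh, A. Thakurta. Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks. NeurIPS 2023.

[KMS+21] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML 2021.

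[LBZR21] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML 2021.

[LT25] D. Liu, K. Talwar. Adaptive batch size for privately finding second-order stationary points. ICLR 2025.

[LUW24] A. Lowy, J. Ullman, S. J. Wright. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. arXiv:2402.11173.

[Mir17] I. Mironov. Rényi differential privacy. CSF 2017.

[MS23] T. Murata, T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML 2023.

[TC22] H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS 2022.

[WJEG23] L. Wang, B. Jayaraman, D. Evans, Q. Gu. Efficient privacy-preserving stochastic nonconvex optimization. arXiv:1910.13659, 2023 revision.

[WJZ+19] Z. Wang, K. Ji, Y. Zhou, Y. Liang, V. Tarokh. SpiderBoost and momentum: Faster variance reduction algorithms. NeurIPS 2019.

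[WYX17] D. Wang, M. Ye, J. Xu. Differentially private empirical risk minimization revisited: Faster and more general. NeurIPS 2017.

[ZXG18] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. arXiv:1806.07811.

## A Missing Proofs for Empirical Stationary Points

**Proof of Lemma 1.** Let two datasets differ at index $i$. Fix a step $t$ of level $j$ and the earlier releases, which determine the function $h_t$. The law of $B_t$ does not depend on the data. If $i\notin B_t$, the two laws of $\Delta_t$ agree. If $i\in B_t$, which has probability $b_j/n$, they are Gaussians whose means differ by at most $2L_0/(2^jb_j)$, by (3). By (2), the cost of $(B_t,\Delta_t)$ is therefore at most

$$
\log\Big(1+\frac{b_j}n(e^{u}-1)\Big),\qquad\text{where}\quad u=\Big(\frac{2kL_0}{2^jb_j\sigma_j}\Big)^2\le\frac{\ell\,m_j^{2/3}}{12K}\Big(\frac n{2^jb_j}\Big)^2 .
$$

Note that $n/(2^jb_j)\le1/m_j$. If $b_j=n$, the logarithm equals $u$. Otherwise $m_j=M\ge\max\{1,\ell\}$, so $u\le1$ and $e^u-1\le2u$. In both cases the cost is at most

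$$
\frac{2b_j}{n}\,u\le\frac{\ell\,m_j^{-1/3}}{6K2^j}.
$$

Level $j$ has at most $K2^j$ steps, so by (3) the costs sum to at most $\ell$. Fact 1 applies, and $\bar w$ is a post-processing of the releases. ∎

**Proof of Lemma 2.** Follow the chain of parents $s=t,t',t'',\dots$ down to level $0$. Along this chain the $\Delta_s$ sum to $\nabla_t$, and the $h_s(x)$ telescope to $\nabla f(w_t;x)$. Thus

$$
\nabla_t-\nabla F(w_t)=\sum_s g_s+\sum_s\Big(\frac1{|B_s|}\sum_{i\in B_s}h_s(x_i)-\frac1n\sum_{i=1}^nh_s(x_i)\Big),
$$

with at most one $s$ of each level. By (3), the first sum has expected norm at most

$$
\sqrt d\sum_j\sigma_j\le6\sqrt d\,\sigma=84L_0a\sqrt K .
$$

In the second sum, a term of level $j$ vanishes if $2^j\le M$, because then $b_j=n$. Otherwise, conditioning on the history before step $s$, its expected norm is at most $2^{-j}L_0/\sqrt{b_j}\le L_0/\sqrt{nM2^j}$. Summing this geometric series over $2^j>M$ gives at most $4L_0/(M\sqrt n)$. ∎

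**Proof of Theorem 1.** Privacy is Lemma 1. Let $e_t=\nabla_t-\nabla F(w_t)$. Lemma 2, (1) and the choice of $M$ give $\mathbb E\|e_t\|\le88\alpha$. We have

$$
\Big\langle\nabla F(w_t),\frac{\nabla_t}{\|\nabla_t\|}\Big\rangle\ge\|\nabla_t\|-\|e_t\|\ge\|\nabla F(w_t)\|-2\|e_t\|,
$$

so by smoothness,

$$
F(w_{t+1})\le F(w_t)-\eta\|\nabla F(w_t)\|+2\eta\|e_t\|+L_1\eta^2/2 .
$$

Sum over the $Kq$ steps, take expectations, and divide by $\eta Kq=KL_0/L_1$. By (1) and $q\ge L_0/\alpha$,

$$
\mathbb E\|\nabla F(\bar w)\|\le\frac{F_0L_1}{L_0K}+176\alpha+\frac{L_0}{2q}\le178\alpha .
$$

The number of gradient evaluations is

$$
K\sum_{j=0}^D2^jb_j\le K\big((D+1)nM+2q\big)=\tilde O\big(nK+\sqrt n\,KL_0/\alpha\big)=\tilde O\big(nK+\sqrt{nK}/a\big).
$$

Here we used $q\le1+2L_0/\alpha=O(n)$, and then (1). Under the conventions of (4), with $r=(n\varepsilon/\sqrt d)^{2/3}\ge1$, we have $K=O(r)$ and $1/a=O(r^{3/2})$. The count is thus $\tilde O(nr+\sqrt n\,r^2)$. Finally, $\sqrt n\,r^2$ is the geometric mean of $nr$ and $r^3$, which gives (4). ∎

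**Remark (large $\delta$).** The rate extends to $\delta\in(1/2,1)$. With probability $2\delta-1$, run Algorithm 1 with $\sigma=0$. Otherwise run its $(\varepsilon,1/2)$-DP version, whose target rate we call $\alpha_{1/2}$. The mixture is $(\varepsilon,\delta)$-DP, since $(2\delta-1)+(1-\delta)=\delta$. The first branch has error $O(\alpha)$ by the same proof. The second contributes $O(\alpha)$ because $(1-\delta)\alpha_{1/2}\le\ell\,\alpha_{1/2}\le\alpha$.

## B Missing Proofs for Private SpiderBoost

This appendix is needed only for Theorem 2. Bounds like the following are known [ACG+16, BDRS18]. The range of noise needed here allows a brief direct proof.

**Lemma 3.** *Suppose $\|h(x)\|\le\lambda$ for all $x$. Release the mean of $h$ over a secret batch of size $b$, plus $\mathcal N(0,\sigma^2\mathbb I_d)$. Let $p=b/n$ and $\mu=2\lambda/(b\sigma)$. If $9k\mu^2\le1$, the cost is at most $54k^2p^2\mu^2$.*

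*Proof.* The expression $\int P^{k+1}Q^{-k}$ is jointly convex in $(P,Q)$, so we may condition on any randomness that is independent of the data. If $p\ge1/2$, condition on the batch. Then (2) bounds the cost by $k^2\mu^2\le4k^2p^2\mu^2$.

Let $p<1/2$, and let the datasets differ at $i$. Generate the batch by drawing a uniform $b$-subset of $[n]\setminus\{i\}$, marking a uniform member, and replacing that member by $i$ with probability $p$. Condition on the subset and the mark. After translating and scaling, both laws have the form $(1-p)\mathcal N(0,\mathbb I_d)+p\,\mathcal N(v,\mathbb I_d)$, with possibly different $v$ of norm at most $\mu$. Let $W,W'$ be their densities relative to $\mathcal N(0,\mathbb I_d)$. Under this Gaussian, each density is distributed as

$$
W_s=1-p+pY_s,\qquad Y_s=e^{Z_s-s/2},
$$

for some $s\le\mu^2$, where $Z$ is a standard Brownian motion.

Fix $\nu\in\{2k+2,-2k\}$ and set $\phi(s)=\mathbb EW_s^\nu$. Since $W_s\ge1/2$ and $Y_s$ is lognormal, all moments are finite. Itô's formula gives

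$$
\phi'(s)=\tfrac12\nu(\nu-1)p^2\,\mathbb E[Y_s^2W_s^{\nu-2}].
$$

Weighting by $e^{-s}Y_s^2=e^{2Z_s-2s}$ shifts the mean of $Z_s$ by $2s$. Hence, for $s\le\mu^2$,

$$
\mathbb E[Y_s^2W_s^{\nu-2}]=e^s\,\mathbb E(1-p+pe^{2s}Y_s)^{\nu-2}\le e^{s(1+2|\nu-2|)}\,\mathbb EW_s^{\nu-2}\le4e\,\phi(s).
$$

The last step uses $1+2|\nu-2|\le9k$ and $W_s\ge1/2$. As $\phi(0)=1$, we get $\log\phi(s)\le6\nu(\nu-1)p^2\mu^2$. By Cauchy–Schwarz,

$$
\log\mathbb E\big[W^{k+1}(W')^{-k}\big]\le\tfrac12\log\mathbb EW^{2k+2}+\tfrac12\log\mathbb E(W')^{-2k}\le6(2k+1)^2p^2\mu^2\le54k^2p^2\mu^2 .
$$

∎

**Proof of Theorem 2.**

*Privacy.* Steps with $\lambda_t=0$ reveal nothing. Every other step has $\mu^2\le\mu_0^2:=4\varepsilon^2/(c^2\ell)$. Since $9k\mu_0^2=72\varepsilon/c^2\le1$, Lemma 3 applies. There are at most $T$ difference steps, each with $p^2\mu^2\le\mu_0^2/T$. There are at most $1+T/q$ other steps, each with $p^2\mu^2\le\mu_0^2\min\{1,q/T\}$. The total cost is at most $54k^2\cdot3\mu_0^2=2592\,\ell/c^2\le\ell$, so Fact 1 applies.

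*Accuracy.* If $\alpha\ge L_0$, every point is $\alpha$-stationary and $T=b_1=b_2=1$ suffices. Otherwise set

$$
q=\Big\lceil\frac{L_0}\alpha\Big\rceil,\quad T=Kq,\quad\eta=\frac1{3cL_1},\quad b_1=n,\quad b_2=\min\Big\{n,\max\Big\{q,\Big\lceil\frac n{\sqrt T}\Big\rceil\Big\}\Big\}.
$$

By (1) and $q\le2L_0/\alpha$, we have $T\ge F_0L_1/\alpha^2$ and $a^2Tq\le4$.

Let $e_t=\nabla_t-\nabla F(w_t)$. If $q\mid t$, then $\mathbb E\|e_t\|^2=c^2L_0^2a^2K\le c^2\alpha^2$. Otherwise, given the past, $e_t-e_{t-1}$ has mean zero and second moment at most

$$
\Big(\frac1q+c^2a^2T\Big)L_1^2\eta^2\|\nabla_{t-1}\|^2\le\frac{\|\nabla_{t-1}\|^2}{2q}.
$$

Here we used that $b_2\ge n/\sqrt T$, and that $b_2\ge q$ or $b_2=n$. These increments are orthogonal to each other and to the error at the start of the phase. Each enters at most $q$ of the errors, so

$$
\sum_{t=0}^T\mathbb E\|e_t\|^2\le(T+1)c^2\alpha^2+\frac12\sum_{t=0}^T\mathbb E\|\nabla_t\|^2 .
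$$

All these moments are finite because $\lambda_t\le2L_0$. As in [LBZR21], smoothness, polarization and $\eta L_1\le1/2$ give

$$
F(w_{t+1})\le F(w_t)-\frac\eta2\Big(\|\nabla F(w_t)\|^2+\frac12\|\nabla_t\|^2-\|e_t\|^2\Big).
$$

On summing and taking expectations, the terms $\mathbb E\|\nabla_t\|^2$ cancel. Therefore

$$
\mathbb E\|\nabla F(\bar w)\|^2\le\frac{2F_0}{\eta T}+2c^2\alpha^2\le(6c+2c^2)\alpha^2 .
$$

*Oracle complexity.* The count is at most $(K+1)n+2Tb_2=O(nK+Kq^2+n\sqrt{Kq})$. Under the conventions of (4), both $K$ and $q$ are $O(r)$. The count is then $O(nr+r^3)$, as claimed. ∎
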